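# On the Widths at Which a ReLU Network Loses a Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Tachet des Combes et al. (2018) showed that a ReLU network learns two separated classes independently, provided its neurons are initially divided between them. We determine when the standard He initialization can replace that assumption. Consider $n$ orthonormal inputs in dimension $d$, with any fixed class imbalance. Narrow networks learn both classes, and so do wide ones. In between, every output weight becomes positive and the minority class permanently stops activating the hidden layer. This window of widths $h$ opens at $h/\log h\sim 2d/(Bn)$, for an explicit constant $B$, and closes at $h\asymp d\log n/\sqrt n$. The failure extends to nearly orthogonal data, including orthogonally separable datasets and random points in high dimension.

## 1 Introduction

Adding neurons is the usual remedy for a bad initialization. Each neuron has some chance of starting in a useful position, so a wider network ought to be safer. We show that this reasoning can fail on very simple data.

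Tachet des Combes et al. (2018) solve the learning dynamics of a ReLU classifier under two assumptions on its initialization. Each neuron responds to one class only (their H2), and its output weight has the matching sign (their H3). A class of frequency $q$ then takes about $p/q$ times longer to learn than a class of frequency $p$ and equal input norm (their Corollary 3.3). They also show that a single neuron violating these assumptions may die or pass to the other class. Later convergence proofs allow random hidden weights, but typically use an initialization under which output weights cannot change sign (Phuong & Lampert, 2021; Min et al., 2024; Dana et al., 2025). The initialization of He et al. (2015) offers no such protection. We therefore ask:

*At which widths does a standard initialization let both classes be learnt?*

*Does the answer rely on exact orthogonality, or on the loss?*

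**Class starvation** The majority class can capture all the neurons, even when they far outnumber the training points. The delay factor $p/q$ then becomes infinite.

**Phase diagram** This happens in a window of widths, with successful training on both sides. We locate the lower edge with its exact constant and the upper edge up to a constant factor. For $d=n^2$, width $n^{0.9}$ succeeds, width $n^{1.2}$ fails and width $n^{1.6}$ succeeds.

**Other data and losses** The failure holds on an open set of unit-norm datasets. In part of the window, we also prove it for the hinge and square losses.

## 2 Setup and notations

The inputs $x_1,\dots,x_n$ are unit vectors of $\mathbb R^d$. Class $D_1$ has $pn$ points with label $l_i=1$, and class $D_2$ has $qn$ points with label $l_i=-1$. The frequency $p=1-q\in(1/2,1)$ is fixed. The network and its loss are
$$u(x)=\sum_{j=1}^h z_j(w_j^Tx)_+,\qquad L=\frac1n\sum_{i=1}^n\log\big(1+e^{-l_iu(x_i)}\big).$$
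Both layers follow gradient flow from independent weights $w_j\sim\mathcal N(0,s^2I)$ and $z_j\sim\mathcal N(0,\tau^2)$. We write $L_\infty$ for the limit of the loss. Except where stated otherwise, we assume:

> (A1) The inputs are orthonormal, and the ReLU has derivative $0$ at $0$.
>
> (A2) The initialization is He's: $s^2=2/d$ and $\tau^2=2/h$.

We write $\langle\cdot\rangle_i$ and $\langle\cdot\rangle_j$ for averages over points and over neurons, and $\|\cdot\|$ for the *root mean square* of an array. With $\sigma$ the sigmoid, let
$$u_i=u(x_i),\quad g_i=\sigma(-l_iu_i),\quad r_i=l_ig_i,\quad Y_{ji}=\frac{w_j^Tx_i}{s},\quad y_{ji}=(Y_{ji})_+,\quad Z_j=\frac{z_j}{s\sqrt n}.$$
After dividing time by $\sqrt n$, the flow reads
$$Y_{ji}'=Z_j\sum_k (x_i^Tx_k)\,r_kA_{jk},\qquad Z_j'=\langle r_iy_{ji}\rangle_i,\qquad u_i=K\langle Z_jy_{ji}\rangle_j. \tag{1}$$
The gate $A_{ji}\in[0,1]$ equals $1$ if $Y_{ji}>0$ and $0$ if $Y_{ji}<0$. Solutions are absolutely continuous and satisfy (1) almost everywhere. Under (A1), $Y_{ji}'=Z_jr_i\mathbf 1\{Y_{ji}>0\}$, so an activation that reaches zero stays there.

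Each $G_{ji}:=Y_{ji}(0)$ is standard normal, and $Z_j(0)\sim\mathcal N(0,\eta^2)$. Two numbers govern the dynamics:
$$K=hs^2\sqrt n,\qquad \eta=\frac{\tau}{s\sqrt n}.\qquad\text{Under (A2),}\quad K=\frac{2h\sqrt n}{d},\quad \eta^2=\frac d{hn}=\frac{2}{K\sqrt n}.$$

For a standard normal $G$, let $m=\mathbb EG_+=1/\sqrt{2\pi}$ and $M_k(b)=\mathbb E(G-b)_+^k$. We have $M_2'=-2M_1$, and $M_1(b),M_2(b)\le\frac12e^{-b^2/2}$ for $b\ge0$. Departure from orthogonality is measured by $\varepsilon=\max_i\sum_{k\ne i}|x_i^Tx_k|$.

We say that $D_2$ is **starved** if, from some finite time on, all the $z_j$ are positive and no point of $D_2$ activates any neuron. In that case $u\ge0$ on all of $\mathbb R^d$, the confidence on $D_2$ is exactly $1/2$, and $L_\infty\ge q\log2$. "With high probability" means with probability tending to $1$ as $n\to\infty$.

## 3 Learning dynamics for binary cross-entropy

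### 3.1 Invariants and traps

Let $H$ be the binary entropy function, in nats.

**Lemma 3.1.** *Under (A1):*

*(a) $L'=-K\big\langle Z_j'^2+Z_j^2\langle g_i^2A_{ji}\rangle_i\big\rangle_j$.*

*(b) $\int_0^t\langle H(g_i)\rangle_i\ge tL(t)-\frac K2\|Z(0)\|^2$.*

*(c) If $Z_j^2>\langle y_{ji}^2\mathbf 1\{l_iZ_j<0\}\rangle_i$ at some time, then $Z_j$ keeps its sign and stays bounded away from zero. We call such a neuron locked.*

*Proof.* Part (a) follows from $L'=-\langle r_iu_i'\rangle_i$ and (1). For (b), we have $\frac K2(\|Z\|^2)'=\langle r_iu_i\rangle_i=\langle H(g_i)\rangle_i-L$. Integrate and use that $L$ is nonincreasing. For (c), the quantity $Z_j^2-\langle y_{ji}^2\rangle_i$ is conserved. While $Z_j$ keeps its sign, the activations with $l_iZ_j>0$ do not decrease, so the gap in the stated inequality does not decrease either. ∎

The next lemma does not use (A1). Let $N_j=\langle y_{ji}^2\mathbf 1\{i\in D_2\}\rangle_i$.

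**Lemma 3.2.** *Let $\varepsilon\le1/4$. If at some time $Z_j>\sqrt{2N_j}$ for every $j$, then $D_2$ is starved.*

*Proof.* While all the $Z_j$ are positive, $g_i\ge1/2$ on $D_2$. Every positive activation on $D_2$ then satisfies $y_{ji}'\le-Z_j(g_i-\varepsilon)\le-Z_jg_i/2$. Hence
$$(Z_j^2)'\ge-2Z_j\langle g_iy_{ji}\mathbf 1\{i\in D_2\}\rangle_i\ge2N_j'.$$
So each $Z_j$ stays above a positive constant. The activations on $D_2$ decrease at a rate bounded below until they vanish, and they cannot increase again. ∎

### 3.2 Phase diagram

Define
$$W(x)=p\big(\tfrac12-M_2(x)\big)-q\big(2mx+\tfrac12x^2\big),\qquad B=\max_{x\ge0}W(x).$$
The function $W$ is strictly concave, with $W(0)=0$ and $W'(0)=2m(p-q)>0$. Thus $0<B<1/2$.

**Theorem 3.3.** *Fix $\gamma,\delta\in(0,1)$. Assume (A1–2), and let $n,h\to\infty$ with $n^{1+\gamma}\le d\le n^{1/\gamma}$. There are constants $c=c(p)>0$ and $C=C(\delta)$ such that the following hold with high probability.*

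*(i) If $\dfrac h{\log h}\le(1-\delta)\dfrac{2d}{Bn}$, then $L_\infty\le\delta$. If moreover $h\ge n^\gamma$, then $L_\infty=0$.*

*(ii) If $\dfrac h{\log h}\ge(1+\delta)\dfrac{2d}{Bn}$ and $h\le c\,\dfrac{d\log n}{\sqrt n}$, then $D_2$ is starved.*

*(iii) If $h\ge C\,\dfrac{d\log n}{\sqrt n}$, then $L_\infty\le\delta$.*

*Proof.* Part (iii) is proved in Appendix B. When $K\ge n^{-1/4}$, part (ii) follows from Theorem 4.1 below. Indeed, $\eta^2\le2n^{-1/4}$, the width is polynomial in $n$, and the number $\zeta$ of that theorem exceeds $n^{-1/8}$ if $c$ is small. In part (i), $K=O(\log n/\sqrt n)$. We may therefore assume $K\le n^{-1/4}$.

*Decoupling.* Consider the averages of $(G_{ji}-x)_+$, $(G_{ji})_+^2$ and $\mathbf 1\{G_{ji}>0\}$ over either class. With high probability they are within $o(1)$ of their expectations, uniformly in $j$ and in bounded $x$. This follows from Bernstein's inequality and a union bound over $j$ and a grid of values of $x$. In particular $\|y_j(0)\|^2=1/2+o(1)$, so every neuron with $|Z_j(0)|\ge1$ is locked from the start.

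Suppose for now that $\eta\le1$, and fix a large constant $T$. Both $|Z_j|+\|y_j\|$ and $|Z_j|+\max_iy_{ji}$ grow at most by a factor $e^t$. The latter starts at $O(\sqrt{\log n})$ with high probability. On $[0,T]$ we thus have $u_i=O(K\log n)$ and $g_i=1/2+O(n^{-1/5})$, which gives
$$Z_j'=\tfrac12F_j+o(1),\qquad F_j:=\langle l_iy_{ji}\rangle_i .$$

*One neuron.* Let $Z_j(0)=-z\in[-1,0]$ and $x(t)=-\frac12\int_0^tZ_j$. While $Z_j\le0$, the activations equal, up to $o(1)$,
$$(G_{ji}-x)_+\ \text{ on }D_1,\qquad (G_{ji})_++x\mathbf 1\{G_{ji}>0\}\ \text{ on }D_2.$$
Consequently
$$F_j=\tfrac12W'(x)+o(1),\qquad Z_j^2+W(x)=z^2+o(1). \tag{2}$$

Suppose $z^2\le(1-\delta/2)B$. By (2), $x$ stays a fixed distance to the left of the maximizer of $W$. So $F_j\ge3c_0$ until $Z_j$ vanishes, for some $c_0>0$ independent of $T$. While $Z_j\ge0$, we have $F_j'=Z_j\langle g_iA_{ji}\rangle_i\ge0$. Therefore $Z_j'\ge c_0$ on all of $[0,T]$. The same holds when $Z_j(0)\in[0,1]$. Since $N_j$ only grows while $Z_j<0$, it is bounded independently of $T$. For large $T$, all these neurons satisfy
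$$Z_j(T)>\sqrt{2N_j(T)+1}. \tag{3}$$

Suppose instead $z^2\ge(1+\delta/2)B$. Then (2) gives $Z_j^2\ge\delta B/4$, so $Z_j$ stays negative and $x$ grows at least linearly. Since $W(x)\to-\infty$, we get $Z_j(T)^2\ge1$ for large $T$. The activations on $D_1$ have only decreased, so the neuron is locked.

*Part (ii).* Here $\eta\to0$, and with high probability $\max_jZ_j(0)^2\le2\eta^2\log h\le(1-\delta/2)B$. Every neuron satisfies (3), and Lemma 3.2 applies.

*Part (i).* Here $2\eta^2\log h\ge(1+\delta)B$. If $\eta\le1$, select the neurons with $Z_j(0)^2\ge(1+\delta/2)B$. If $\eta>1$, select those with $|Z_j(0)|\ge1$. The selected neurons never change sign and become locked. By the Gaussian tail estimate, there are $h^{\Omega(1)}$ of each sign with high probability.

Call a point covered if it initially activates a selected neuron whose sign matches its label. The selection is independent of $G$. Hence, with high probability, all but $o(n)$ points are covered, and all are covered when $h\ge n^\gamma$. A covered point activates its neuron forever, so Lemma 3.1(a) gives $\int_0^\infty g_i^2<\infty$. The time average of $H(g_i)$ then tends to zero. By Lemma 3.1(b), $L_\infty$ is at most $\log2$ times the fraction of uncovered points. ∎

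**Interpretation** By (2), a neuron joins the minority only if its initial output weight carries it over a barrier of height $B$. Widening the network gives more attempts, but He initialization also shrinks each output weight like $h^{-1/2}$. The second effect wins, and this opens the window.

The upper edge has a different cause. For large $K$, the neurons jointly fit the class frequencies with very small output weights, and capturing them takes a time of order $K$. Meanwhile, polynomially small differences between neurons grow exponentially and separate them in a time of order $\log n$. The window closes when these two times meet.

## 4 Relaxing orthogonality

We now drop (A1) and (A2).

**Theorem 4.1.** *There is $C=C(p)$ with the following property. Let $\zeta=e^{-C(1+K)}$ and suppose $\varepsilon\le\zeta$. With probability at least*
$$1-4he^{-\zeta n}-2he^{-\zeta/\eta^2}-\frac K{\zeta h},$$
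*every solution of (1) starves $D_2$.*

The proof is in Appendix A.

**Corollary 4.2.** *Assume (A2), $\varepsilon\le n^{-\gamma}$, $d\le n^{1/\gamma}$ and $h\to\infty$. For constants $c,C>0$ depending on $p$ and $\gamma$, class $D_2$ is starved with high probability whenever*
$$C\,\frac{d\log h}{n}\le h\le c\,\frac{d\log n}{\sqrt n}.$$

*Proof.* If $K\le1$, then $\zeta$ is bounded below and $\eta^{-2}\ge C\log h$. If $K>1$, then $\eta^{-2}\ge\sqrt n/2$, and $\zeta\ge n^{-\min(\gamma,1/8)}$ for small $c$. Finally, $\varepsilon<1$ forces $d\ge n$, so $K/h\le2/\sqrt n$. In both cases the three error terms of Theorem 4.1 tend to zero. ∎

**On the assumptions** Take orthonormal vectors $e_0,\dots,e_n$ and set $x_i=\sqrt{1-n^{-2}}\,e_i+n^{-1}l_ie_0$. Then $\varepsilon\le1/n$, and inner products are positive within classes and negative across them. This is the separability assumption (H1) of Tachet des Combes et al. Their conclusion that both classes are learnt thus fails when (H2–3) are replaced by He initialization.

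The corollary also covers one-hot inputs with $d=n$. It covers independent uniform points on the sphere when $d\ge n^{2+3\gamma}$, since then $\varepsilon=O(n\sqrt{\log n/d})$ with high probability.

## 5 On the hinge and square losses

**Proposition 5.1.** *In the setting of Theorem 3.3(ii), suppose $K\le n^{-1/4}$ and train with the hinge loss or the square loss. With high probability, all activations on $D_2$ vanish permanently.*

*Proof.* Scale the loss so that $g_i$, now minus its derivative with respect to the margin $l_iu_i$, equals $1/2+O(|u_i|)$ for $|u_i|<1$. The growth bound from the proof of Theorem 3.3 gives $g_i=1/2+O(n^{-1/5})$ up to time $(\log n)^{2/3}$. So (3) holds as before. Between $T$ and that time, $Z_j^2-N_j$ does not decrease, hence $Z_j\ge1$. Activations on $D_2$ are of size $O(\sqrt{\log n})$ at time $T$ and decrease at rate at least $1/4$. They reach zero before time $(\log n)^{2/3}$, and by (A1) they stay there. ∎

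## 6 Related work

Phuong & Lampert (2021) and Min et al. (2024) study orthogonally separable data from small balanced initializations. For the square loss and nearly orthogonal inputs, Dana et al. (2025) prove that width of order $\log n$ suffices when $|z_j(0)|$ is at least the Euclidean norm of $w_j(0)$. They note that this condition may not be necessary, and give a low-probability example of failure without it. Town et al. (2026) describe the whole trajectory on orthogonal data from a small balanced initialization. In these convergence results, additional width is harmless. Theorem 3.3 and Proposition 5.1 show that such guarantees do not extend to He initialization.

Failures of wide networks are known in other settings. Holzmüller & Steinwart (2022) obtain them for He initialization in one-dimensional regression, where the kinks barely move. Boursier & Flammarion (2025) obtain them on three correlated points, with output weights that keep their signs. Our failure is caused by sign changes, and it disappears at both smaller and larger widths. It also differs from minority collapse (Fang et al., 2021), which concerns regularized optima, and from the transient decline of minority accuracy studied by Francazi et al. (2023).

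Several of our tools are borrowed. The conserved quantity in Lemma 3.1 appears in Tachet des Combes et al. (2018) and Du et al. (2018). The barrier in (2) is a many-point counterpart of the separating curve in Theorem 3.4 of the former paper. The decoupling of neurons at small outputs goes back to Maennel et al. (2018). Appendix A uses a comparison with a deterministic system, as in mean-field analyses (Mei et al., 2018).

## 7 Discussion

Independent learning of the classes requires each class to keep some neurons. Under a standard initialization, whether this happens is not monotone in the width, even when two neurons could fit the data.

Our results concern gradient flow, unit-norm inputs and networks without biases. Inputs of norm $R$ multiply $K$ by $R$, so Theorem 4.1 says little when $R$ is of order $\sqrt d$. Success outside the window is proved only for orthonormal data. At the upper edge we have not matched the constants, and we obtain an arbitrarily small loss rather than a zero loss.

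## Appendix A: Proof of Theorem 4.1

Let $\kappa=1+K$. Constants depend only on $p$. We show that every neuron follows one reference trajectory into the trap of Lemma 3.2.

### A.1 The reference trajectory

Starting from $Z_*=a=b=0$, solve
$$Z_*'=pg_+\mu_+-qg_-\mu_-,\qquad a'=g_+Z_*,\qquad b'=g_-Z_*,$$
where $\mu_+=m+a/2$, $\mu_-=M_1(b)$ and $g_\pm=\sigma(\mp KZ_*\mu_\pm)$.

**Lemma A.1.** *There is $T\le C\kappa$ such that, on $[0,T]$,*
$$c\min(t,1/\kappa)\le Z_*\le2,\qquad a\le5,\qquad KZ_*^2\le C.$$
*Moreover $Z_*(T)\ge c/\kappa$ and $Z_*(T)^2\ge8M_2(b(T))$.*

*Proof.* When $Z_*=0$ and $a,b\ge0$, we have $Z_*'>0$. So all three variables stay nonnegative. Differentiation shows that
$$Z_*^2=p(2ma+a^2/2)-q\big(\tfrac12-M_2(b)\big).$$
As long as $Z_*\le2$, this gives $a\le5$ and $\mu_+\le3$. With $v=\kappa Z_*$, it follows that
$$Z_*'\ge pm\,\sigma(-3v)-qM_1(b)\,\sigma(3v)\ge\tfrac1{12}e^{-3v}-e^{-b^2/2}. \tag{4}$$
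Since $M_1(b)\le m$ and $p>q$, the first inequality provides $v_0\in(0,1)$ and $c_0>0$ such that $Z_*'\ge c_0$ whenever $v\le v_0$. Hence $Z_*\ge\min(c_0t,v_0/\kappa)$, and $v$ first reaches $v_0$ at a time $t_1\le1/c_0$.

Let $T$ be the first time $t\ge t_1$ at which $Z_*^2\ge8M_2(b)$. As $8M_2(b)\le4$, we have $Z_*\le2$ up to $T$. On $[t_1,T)$ we also have $v\ge v_0$ and $v^2/\kappa^2<4e^{-b^2/2}$, that is, $\kappa>\frac v2e^{b^2/4}$.

We claim that $v>c_1b^2$ on $[t_1,T)$ for a small constant $c_1\le1/24$. This holds at $t_1$, because $b(t_1)\le2/c_0$. At a first time of equality, $b^2\ge v_0/c_1$ is as large as we wish, and (4) gives
$$v'\ge\tfrac v2\big(\tfrac1{12}e^{b^2/8}-1\big)>bv\ge(c_1b^2)'.$$
This is impossible, which proves the claim.

Therefore $b'\ge v/(2\kappa)\ge c(1+b^2)/\kappa$ on $[t_1,T)$. Since $\arctan b<\pi/2$, we obtain $T\le C\kappa$.

The bound on $KZ_*^2$ is clear for $K\le1$. For $K>1$, integrating $Z_*'\le3e^{-KmZ_*}$ gives $e^{KmZ_*}\le CK^2$, and the bound follows. ∎

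### A.2 A good initialization

Let $\rho=e^{-C_1\kappa}$, where $C_1$ is a large constant chosen below. We write $X\lesssim X'$ for $X\le e^{C\kappa}X'$ with $C$ independent of $C_1$. The constant in $\zeta$ is chosen after $C_1$. In particular we may assume $\varepsilon\le1/4$ and $3\varepsilon T\le\rho^2$.

Set $\lambda=(2+1/c)\rho^2\le1$, with $c$ from Lemma A.1. Let $\psi$ equal $0$ below $-\lambda$, equal $1$ above $\lambda$, and be linear in between. Define
$$\big(y^*_{ji},\,r_i^*,\,\mu_i\big)=\begin{cases}\big((G_{ji})_++a\psi(G_{ji}),\ g_+,\ \mu_+\big)&i\in D_1,\\ \big((G_{ji}-b)_+,\ -g_-,\ \mu_-\big)&i\in D_2.\end{cases}$$
Then $\mathbb Ey_{ji}^*=\mu_i$ and $Z_*'=\langle r_i^*\mu_i\rangle_i$. Let $\chi_{ji}=\min\{1,(2-|G_{ji}|/\lambda)_+\}$, whose mean is at most $2\lambda$. The sampling errors are
$$f_j=\langle r_i^*(y_{ji}^*-\mu_i)\rangle_i,\qquad e_i=|\langle y^*_{ji}\rangle_j-\mu_i|+|\langle\chi_{ji}\rangle_j-\mathbb E\chi_{ji}|.$$
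We work on the event where, for all $j$,
$$\|G_j\|\le2,\quad\langle\chi_{ji}\rangle_i\le3\lambda,\quad\Big(\int_0^Tf_j^2\Big)^{1/2}\le\rho^2,\quad\|(G_j-b(T))_+\|\le\sqrt{M_2(b(T))}+\rho, \tag{5}$$
and where
$$\max_j|Z_j(0)|\le\rho^2,\qquad K\int_0^T\|e\|^2\le\rho^4. \tag{6}$$

The rows $G_j$ are independent Gaussian vectors with covariance at most $2I$. For a function $F$ of such a vector with Euclidean Lipschitz constant $\ell$, the Gaussian Poincaré and concentration inequalities give $\operatorname{Var}F\le2\ell^2$ and $\mathbb P(F\ge\mathbb EF+x)\le e^{-x^2/4\ell^2}$.

The four left-hand sides in (5) have $\ell\lesssim1/(\lambda\sqrt n)$. The first, second and fourth have means at most $1$, $2\lambda$ and $\sqrt{M_2(b(T))}$. The third has mean $\lesssim1/(\lambda\sqrt n)$, because each $f_j(t)$ is centered. We may assume $\zeta n\ge1$, since the theorem is otherwise empty. Each inequality in (5) then fails with probability at most $e^{-\zeta n}$.

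The first part of (6) fails with probability at most $2he^{-\zeta/\eta^2}$. Since $\mathbb Ee_i^2\le C/h$, Markov's inequality bounds the failure probability of the second by $K/(\zeta h)$. The event thus has the required probability.

### A.3 Tracking the reference

Fix a solution of (1), and put
$$\Delta_j=Z_j-Z_*,\qquad\tilde r_i=r_i-r_i^*,\qquad\alpha_j=\rho^2+\int_0^t|\Delta_j|,\qquad\beta_i=\int_0^tZ_*|\tilde r_i|.$$
Let $[0,S]$ be the longest initial subinterval of $[0,T]$ on which $\max_j|\Delta_j|\le\rho$. We first show that on $[0,S]$,
$$|y_{ji}-y_{ji}^*|\le\alpha_j+\beta_i+6\chi_{ji}. \tag{7}$$

Since $|Z_j|\le3$, we have $y_{ji}'=\mathbf 1\{y_{ji}>0\}(Z_*r_i^*+E_{ji})$ with $|E_{ji}|\le|\Delta_j|+Z_*|\tilde r_i|+3\varepsilon$. Thus $\int_0^t|E_{ji}|\le\alpha_j+\beta_i$.

On $D_2$, the reference $y_{ji}^*$ solves the same equation with $E_{ji}=0$, and $Z_*r_i^*\le0$. Therefore $|y_{ji}-y_{ji}^*|'\le|E_{ji}|$, which gives (7).

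For $D_1$, take $C_1$ large enough that $\rho<c/\kappa$. By Lemma A.1, $Z_j$ can be negative only for $t\le\rho/c$. Hence $\int_0^S(-Z_j)_++3\varepsilon T<\lambda$. If $|G_{ji}|>\lambda$, the gate therefore never changes, and (7) follows. Otherwise $\chi_{ji}=1$, and both activations lie in $[0,6+\alpha_j+\beta_i]$. This proves (7).

Next, with $u_i^*=KZ_*\mu_i$, we have
$$\Delta_j'=\langle\tilde r_iy_{ji}\rangle_i+\langle r_i^*(y_{ji}-y_{ji}^*)\rangle_i+f_j,\qquad \langle\Delta_jy_{ji}\rangle_j=\frac{u_i-u_i^*}K-Z_*\big(\langle y_{ji}\rangle_j-\mu_i\big).$$
The map $u\mapsto l_i\sigma(-l_iu)$ is decreasing and $\frac14$-Lipschitz, so $\tilde r_i(u_i-u_i^*)\le-4\tilde r_i^2$. Together with (5) and (7), this yields
$$\tfrac12(\|\Delta\|^2)'\le-\tfrac4K\|\tilde r\|^2+Z_*\|\tilde r\|\big(\|\alpha\|+\|\beta\|+12\lambda+6\|e\|\big)+\|\Delta\|\big(\|\alpha\|+\|\beta\|+18\lambda+\|f\|\big).$$
We also have $\frac12(\|\alpha\|^2+\|\beta\|^2)'\le\|\alpha\|\|\Delta\|+Z_*\|\tilde r\|\|\beta\|$.

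Let $\Phi=\|\Delta\|^2+\|\alpha\|^2+\|\beta\|^2$. Using $Z_*\|\tilde r\|x\le\|\tilde r\|^2/K+KZ_*^2x^2/4$ and Lemma A.1, we get
$$\Phi'+\tfrac4K\|\tilde r\|^2\le C\big(\Phi+\lambda^2+\|f\|^2+K\|e\|^2\big).$$
The constant $C$ does not depend on $K$. Grönwall's inequality, with (5) and (6), gives $\|\beta\|\lesssim\rho^2$ and $\int_0^S\|\tilde r\|\lesssim\rho^2$.

We return to individual neurons. Writing $\Delta_j'=\langle\tilde r_iy^*_{ji}\rangle_i+\langle r_i(y_{ji}-y^*_{ji})\rangle_i+f_j$, we obtain
$$|\Delta_j'|\le7\|\tilde r\|+\alpha_j+\|\beta\|+18\lambda+|f_j|,\qquad\alpha_j'=|\Delta_j|.$$
A second application of Grönwall's inequality gives $|\Delta_j|+\alpha_j\lesssim\rho^2$ for every $j$.

For large $C_1$, the quantities $|\Delta_j|$, $\alpha_j$ and $\|\beta\|$ are thus below $\rho/2$, and so $S=T$. At time $T$, the bounds (5), (7) (without the $\chi$ term, which is not needed on $D_2$) and Lemma A.1 give
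$$\sqrt{2N_j}\le\sqrt2\big(\sqrt{M_2(b)}+2\rho\big)\le\tfrac12Z_*+3\rho<Z_*-\rho\le Z_j.$$
The strict inequality holds for large $C_1$ because $Z_*(T)\ge c/\kappa$. Lemma 3.2 concludes the proof. ∎

## Appendix B: Proof of Theorem 3.3(iii)

### B.1 A uniform sampling bound

The residuals depend on the initialization, so we need a bound that holds for all of them at once. For $R\ge1$, let $\mathcal F_R$ contain all indicators $\mathbf 1\{x>\mu\}$, and the functions $(x+\theta)\mathbf 1\{x>\mu\}$ with $|\theta|,|\mu|\le R$.

**Lemma B.1.** *Let $(G^\circ_{ji})_{j\in J,\,i\le n}$ be independent standard normals. With probability at least $1-e^{-n}$, for all $\phi_1,\dots,\phi_n\in\mathcal F_R$ and all $v\in[-1,1]^n$,*
$$\frac1{|J|}\sum_{j\in J}\Big|\big\langle v_i\big(\phi_i(G^\circ_{ji})-\mathbb E\phi_i(G)\big)\big\rangle_i\Big|\le CR\big(n^{-1/2}+|J|^{-1/2}\big).$$

*Proof.* Fix signs $\epsilon_j\in\{\pm1\}$ and let $X_i=\sup_{\phi\in\mathcal F_R}|\sum_j\epsilon_j(\phi(G^\circ_{ji})-\mathbb E\phi(G))|$. Each $\phi$ differs from either $0$ or $x_+$ by a function of total variation at most $3R$.

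The Dvoretzky–Kiefer–Wolfowitz inequality states that the empirical distribution function of $k$ independent samples has uniform error above $x$ with probability at most $2e^{-2kx^2}$. Apply it to each of the two sign classes, and apply Gaussian concentration to $x_+$. This gives $\mathbb E\exp(X_i^2/(CR^2|J|))\le2$.

The $X_i$ are independent, so $\sum_iX_i^2\le CR^2|J|(2n+|J|)$ except with probability $2^ne^{-2n-|J|}$. Take a union bound over the signs. The left-hand side of the lemma is at most $\max_\epsilon\sum_iX_i/(n|J|)$, and Cauchy–Schwarz finishes the proof. ∎

### B.2 Choosing two neurons

Let $T=C_1\log n$ and assume $K\ge C_2T$, where $C_1,C_2$ will depend only on $\delta$. We suppose that $L(T)>\delta$ and derive a contradiction on an event of high probability.

Since $\mathbb Eu_i(0)^2=2/d$ and $K\eta^2=2/\sqrt n$, we may assume $L(0)\le1$ and $K\|Z(0)\|^2=o(1)$. Lemma 3.1(b) and the bound $H(x)\le\delta/2+C_\delta x$ give $c_0=c_0(\delta)>0$ such that
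$$\int_0^t\langle g_i\rangle_i\ge c_0t-o(1)\qquad(0\le t\le T). \tag{8}$$

We use two sets of parameters.

| | Range | $\Lambda$ | $\bar z$ | $R$ |
|---|---|---|---|---|
| Case 1 | $K\le n^{1/4}$ | $0$ | $1$ | $T+1$ |
| Case 2 | $K>n^{1/4}$ | $(\log n)^{1/3}$ | $1/T$ | $2$ |

Put $\omega=\Lambda/(2\sqrt n)$ and $\pi_0=\mathbb P(G>3)$.

**An ideal neuron** For a continuous path $\varphi$, let $\Pi\varphi(t)=\varphi(t)\mathbf 1\{\min_{[0,t]}\varphi>0\}$. The map $\Pi$ preserves the order of paths. Under (A1), $y_{ji}=\Pi(G_{ji}+\theta_{ji})$ with $\theta_{ji}=\int_0^tZ_jr_i$. Using the actual residuals, define
$$Z_*(0)=0,\qquad\theta_i^*=\int_0^tZ_*r_i,\qquad Z_*'=\big\langle r_i\,\mathbb E_G\Pi(G+\theta_i^*)\big\rangle_i .$$
Here $\mathbb E_G$ integrates a fresh standard normal only. This expectation is a smooth function of $\theta_i^*(t)$ and of its running minimum, with at most linear growth. Picard iteration therefore gives a unique solution. Let $S$ be the first time at which $|Z_*|=\bar z$, or $T$ if that is smaller.

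**Two groups of neurons** Let $P_j=n^{-1/2}\sum_il_iG_{ji}$. Draw independent standard normals $P_j^\circ$, and set
$$o_j=(P_j-P_j^\circ)/\sqrt n,\qquad G^\circ_{ji}=G_{ji}-l_io_j.$$
The matrix $G^\circ$ has independent standard normal entries, and it is independent of $(P_j,Z_j(0))_j$. Lemma B.1 thus applies to each of the sets
$$J_\pm=\{j:\ \eta\le\pm Z_j(0)\le2\eta,\ \ \Lambda\le\pm P_j\le\Lambda+1\}.$$
With high probability, $|J_\pm|\ge ch$ in Case 1 and $|J_\pm|\ge hn^{-o(1)}$ in Case 2. Also, at least a third of $J_\pm$ satisfies $-1\le\pm P_j^\circ\le0$, and hence
$$2\omega\le\pm o_j\le1. \tag{9}$$

By Markov's inequality, each of the next three properties holds for at least $95\%$ of the relevant group.

*Small dissipation.* Lemma 3.1(a) gives
$$T\int_0^T\big(Z_j'^2+Z_j^2\langle g_i^2A_{ji}\rangle_i\big)\le\beta:=\frac{20\,Th}{K\min|J_\pm|}. \tag{10}$$
We have $\beta\le C/C_2$ in Case 1 and $\beta\le n^{-1/5}$ in Case 2. By Cauchy–Schwarz, (10) implies $|Z_j|\le2\eta+\sqrt\beta$ on $[0,T]$.

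*Small sampling error.* For $j\in J_\pm$, let
$$y_{ji}^\circ=\Pi(G_{ji}^\circ\pm l_i\omega+\theta_i^*),\qquad f_j=\big\langle r_i\big(y_{ji}^\circ-\mathbb E_G\Pi(G\pm l_i\omega+\theta_i^*)\big)\big\rangle_i.$$
For each $t\le S$, the value $y^\circ_{ji}(t)$ is a function in $\mathcal F_R$ evaluated at $G^\circ_{ji}$. Lemma B.1 and Markov's inequality, applied to $\int_0^S|f_j|/(1+t)\,dt$, give for all $t\le S$
$$\int_0^t|f_j|\le CR\big(n^{-1/2}+|J_\pm|^{-1/2}\big)(1+t)\log(1+T)\le o(\eta)+o(\omega)(1+t). \tag{11}$$
The last step uses $h^{-1/2}\le\eta n^{-\gamma/2}$. It also uses $n^{-1/2}\le\eta n^{-1/8}$ in Case 1, and $n^{-1/2}\log(1+T)=o(\omega)$ in Case 2.

*Enough active points.* Let $v_i=T^{-1}\int_1^Tg_i$, so that $\langle v_i\rangle_i\ge c_0-o(1)$ by (8). Lemma B.1 gives $\langle v_i\mathbf 1\{G^\circ_{ki}>3\}\rangle_i\ge\pi_0c_0-o(1)$ for $95\%$ of $k\in J_-$. For any such $k$, it gives for $95\%$ of $j\in J_+$
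$$\langle v_i\mathbf 1_{I_0}\rangle_i\ge\pi_0^2c_0-o(1),\qquad I_0=\{i:G^\circ_{ji}>3,\ G^\circ_{ki}>3\}. \tag{12}$$

We can therefore choose $k\in J_-$ and then $j\in J_+$ so that (9)–(12) all hold.

### B.3 The two neurons separate

**Ordering** Let $V=Z_j-Z_*$ and $\vartheta_i=o_j-\omega+\int_0^tg_iV$. The paths defining $y_{ji}$ and $y_{ji}^\circ$ differ by $l_i\vartheta_i$. As long as all the $\vartheta_i$ have remained nonnegative, every term of
$$Q:=\langle r_i(y_{ji}-y_{ji}^\circ)\rangle_i$$
is nonnegative. Moreover, on $[0,S]$,
$$V'=Q+f_j+\big\langle r_i\,\mathbb E_G[\Pi(G+l_i\omega+\theta_i^*)-\Pi(G+\theta_i^*)]\big\rangle_i\ge Q-|f_j|+\pi_0\omega\langle g_i\rangle_i .$$
The inequality is trivial in Case 1. In Case 2 we have $|\theta_i^*|\le1$, so both paths stay positive when $G>3$, and the other values of $G$ contribute nonnegatively.

Let $V_0=(\eta+\pi_0c_0\omega)/2$, which is at least $1/n$ in both cases. Integrating with (8) and (11) gives, for large $n$,
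$$V(t)\ge\frac{\eta-\omega}2\quad(t\le1),\qquad V(t)\ge V_0+\int_0^tQ\quad(t\ge1). \tag{13}$$
In Case 1, (13) keeps $V$ positive and the $\vartheta_i$ increasing. In Case 2, it gives $\vartheta_i\ge\omega/2$. By continuity, the $\vartheta_i$ stay nonnegative and (13) holds on all of $[0,S]$.

The same argument with reversed signs applies to $Z_*-Z_k$. Hence $Z_k-\omega\le Z_*\le Z_j+\omega$, and
$$|Z_*|\le|Z_j|+|Z_k|+\omega\le4\eta+2\sqrt\beta+\omega<\bar z \tag{14}$$
for large $C_2$ and $n$, since $\eta\le n^{-1/4}$. Thus $S=T$, and $V\le2$ on $[0,T]$.

**Growth** Let $I$ be the set of $i\in I_0$ for which $\int_0^T|Z_j|g_i\le1$ and $\int_0^T|Z_k|g_i\le1$. For $i\in I_0$ we have $G_{ji},G_{ki}>2$, so each gate stays open at least until the corresponding integral reaches $1$. If the first integral exceeds $1$, Cauchy–Schwarz therefore gives $T\int_0^TZ_j^2g_i^2A_{ji}\ge1$, and likewise for $k$. By (10), $|I_0\setminus I|\le2\beta n$. For large $C_2$, (12) then yields
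$$\int_1^T\langle g_i\mathbf 1_I\rangle_i\ge\tfrac12\pi_0^2c_0T. \tag{15}$$

For $i\in I$ we have $|\theta_{ji}|\le1$, and $|\theta_i^*|\le2+\omega T$ by (14). Both paths defining $y_{ji}$ and $y^\circ_{ji}$ thus stay positive, so $Q\ge\langle g_i\vartheta_i\mathbf 1_I\rangle_i$.

For $t\ge1$, set
$$U=V_0+\int_1^tQ,\qquad\varphi_i=\int_1^tg_iU,\qquad\bar\varphi=\langle\varphi_i\mathbf 1_I\rangle_i.$$
By (13), $U\le V$ and $\varphi_i\le\vartheta_i$. Therefore $UU'\ge\langle\varphi_i\varphi_i'\mathbf 1_I\rangle_i$. Integrating and applying Jensen's inequality gives $U^2\ge V_0^2+\bar\varphi^2$. It follows that
$$\bar\varphi'=U\langle g_i\mathbf 1_I\rangle_i\ge\sqrt{V_0^2+\bar\varphi^2}\,\langle g_i\mathbf 1_I\rangle_i.$$
With (15) and $C_1=4/(\pi_0^2c_0)$, we conclude that
$$V(T)\ge U(T)\ge V_0\cosh\big(\tfrac12\pi_0^2c_0T\big)\ge\frac{\cosh(2\log n)}n.$$
This contradicts $V\le2$ for large $n$. Hence $L_\infty\le L(T)\le\delta$ with high probability. ∎
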